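# WHEN OCCUPANCY UPDATES RECOVER REGIME PREVALENCE: STABILITY, FEEDBACK, AND FILTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Switching choice models describe sequential behavior through persistent regimes, and an audit needs to know how common each regime is. A recent shared-anchor model estimates these prevalences by repeatedly averaging smoothed regime posteriors, an update that is not an EM step. We ask whether it moves toward the truth. The answer depends on the number of regimes and on whether past actions enter later contexts. With two regimes, the update is a global contraction on every dataset. Without action feedback, an identified truth is locally attracting for any number of regimes, any persistence, and any decision schedule, at an explicit rate. With three regimes and a previous-action feature, the truth can be unstable at every persistence level and every trajectory length of at least two. Infinite data can then yield the conclusion that nobody, or everybody, is inertial. Averaging filtered posteriors removes the failure. That update converges globally under arbitrary feedback, including in models where exact EM is trapped.

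## 1 INTRODUCTION

Treatment logs often show long runs of similar decisions. Such a run may reflect a lasting preference for one treatment or a tendency to repeat the last choice (Heckman, 1981). Anonymous (2027) represents both as behavioral regimes, each subtracting its own action cost from a shared value anchor. A regime persists for a random time and is then redrawn from a prevalence vector $\pi$.

A hospital might use this model, for example, to ask what share of its decisions is inertial. The fitting routine answers by setting $\pi$ to the average smoothed regime posterior and repeating. Its authors note that this step need not increase the likelihood, and their consistency theorem concerns global likelihood maximizers. Whether the step itself approaches the true prevalence is left unexamined.

Standard analyses do not decide this. When regimes are redrawn at every decision, or never, the step is EM for mixture weights and converges globally (Csiszár & Tusnády, 1984). Between those extremes it is not EM, so neither the missing-information principle (Dempster et al., 1977) nor local guarantees for Baum–Welch (Yang et al., 2017) apply. Appendix A discusses earlier work in more detail.

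We analyze the smoother as the product of a forward and a backward filter. Each filter obeys a variance inequality whenever it is a true conditional distribution, and the two inequalities together force stability. The forward filter always has this interpretation. The backward filter loses it when contexts depend on past actions. This observation yields a stability theorem, a counterexample with the fewest possible regimes, and a repair that uses the forward filter alone.

## 2 METHOD

We isolate the prevalence step of Stage II in Anonymous (2027). The anchor, the regime costs, and the persistence scale are held fixed.

### 2.1 Sequential decision data

A trajectory has $M$ decisions at fixed times $t_1<\dots<t_M$. Decision $m$ has context $\xi_m$, which includes the Stage I state, and hidden regime $u_m\in\{1,\dots,K\}$. The action is drawn from a finite set $\mathcal A$ with probabilities
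$$e_u(a\mid\xi)\propto\exp\{\beta[Q_{\rm anc}(\xi,a)-w_u^\top g(\xi,a)]\}.$$
The regime chain starts from $\pi$ and has transitions
$$\Pi_m=\alpha_mI+\varepsilon_m\mathbf 1\pi^\top,\qquad \alpha_m=e^{-(t_{m+1}-t_m)/\tau},\qquad \varepsilon_m=1-\alpha_m.$$
There is *no feedback* if the law of each context, given the past, depends only on earlier contexts. Previous-action features and treatment effects on physiology both create feedback.

Write $P_\pi$ for the law of the observed trajectory. The truth $\pi^\star$ is *identified* if no other prevalence vector gives the same law. Expectations are under the truth unless indicated.

### 2.2 Smoothed and filtered occupancy updates

Under a candidate $\pi$, let $\gamma_m$ be the posterior of $u_m$ given the whole trajectory, and let $\rho_m$ be its posterior given the first $m$ decisions. With $N$ trajectories, the update of Anonymous (2027, Appendix K) is
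$$\widehat S(\pi)_u=\frac{\sum_{i,m}\gamma^i_m(u)+1/2}{NM+K/2}.\tag{1}$$
Its population version and its filtered counterpart are
$$S(\pi)=\frac1M\sum_m\mathbb E\,\gamma_m,\qquad F(\pi)=\frac1M\sum_m\mathbb E\,\rho_m.$$
Both fix $\pi^\star$. We tie the initial distribution to $\pi$. The original routine updates it separately, and our counterexample covers that variant too.

## 3 LEARNING AND MODEL ANALYSIS

### 3.1 Scope of the smoothed update

Table 1 summarizes the results. Formal statements and proofs are in Appendix B.

*Table 1: Behavior of $S$ at an identified, strictly positive truth.*

| | No feedback | Feedback |
|---|---|---|
| $K=2$ | globally attracting | globally attracting |
| $K\ge3$ | locally attracting | can be unstable, already for $K=3$ |

**Two regimes.** On every dataset, update (1) is a contraction in log-odds (Theorem 2).

**Stability without feedback.** Let $f$ be the smallest fraction of the variance of a regime contrast that the trajectory explains, averaged over decisions. Identification implies $f>0$, and Theorem 4 gives
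$$\text{spectral radius of }DS(\pi^\star)\le\sqrt{1-f^2}.$$
The bound needs no separation, rank, or mixing condition. It depends on $K$, $M$, $\tau$, and the gaps only through $f$.

**Instability with feedback.** Fix any $M\ge2$ equally spaced decisions and any $0<\tau<\infty$. Theorem 5 constructs two preference regimes and one inertial regime for which the update pushes the inertial share away from its true value, all the way to $0$ or $1$. The model is correctly specified and identified.

### 3.2 Global recovery by filtering

For any $K$ and any feedback, Theorem 6 gives
$$\mathrm{KL}(\pi^\star\|F(\pi))\le \mathrm{KL}(\pi^\star\|\pi)-\frac1M\mathrm{KL}(P_{\pi^\star}\|P_\pi).$$
The iterates therefore recover the true law from every positive start. A version using $N$ trajectories has expected excess log loss $O(\sqrt{K\log K/N})$ per decision.

Replacing (1) by exact EM would not give this guarantee. Even with only $\pi$ unknown, the population likelihood can have a suboptimal local maximum that traps EM (Proposition 7).

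## 4 A CONTROLLED EXAMPLE

Take actions $a\in\{-1,1\}$, a zero anchor, and the dictionary $g=(a,\;a\,a_{m-1})$ with $a_0=0$. Two regimes prefer opposite treatments, and a third is inertial:
$$e_\pm(a)=\frac{1\pm ba}{2},\qquad e_{\rm I}(a\mid a_{m-1})=\frac{1+c\,a\,a_{m-1}}2,\qquad 0<b,c<1.\tag{2}$$
Let $\pi_\theta$ give mass $\theta$ to inertia and $(1-\theta)/2$ to each preference. If the truth is $\pi_{\theta^\star}$, sign symmetry keeps the update in this family, and we write it as $S(\theta)$.

For $M=2$, the posterior of inertia depends only on $y=a_1a_2$, whose mean is $r_\theta=\theta c+(1-\theta)\alpha b^2$. The covariance of $y$ with the indicator of inertia is $\theta(1-\theta)\alpha(c-b^2)$ at the first decision and $\theta(1-\theta)(c-\alpha b^2)$ at the second. Regression on a binary variable is exact, so
$$S(\theta)-\theta=\frac{\theta(1-\theta)}{2(1-r_\theta^2)}\,(c-\alpha b^2)\,\{(1+\alpha)c-2\alpha b^2\}\,(\theta^\star-\theta).$$
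The update moves away from the truth exactly when
$$\alpha b^2<c<\frac{2\alpha}{1+\alpha}b^2.$$

For instance, let $\alpha=1/2$, let each preference regime choose its treatment with probability $0.95$, and let inertia repeat with probability $0.75$. Suppose that 90% of decisions are inertial. From the uniform start, the smoothed update converges to an inertial share of 0%, while the filtered update converges to 90%.

## 5 CONCLUSION

At an identified truth, the smoothed occupancy update can lose local stability only when there are at least three regimes and actions feed back into contexts. Three regimes and a one-step memory suffice for failure. Both clinical specifications of Anonymous (2027) have at least three regimes and previous-action features, although we do not claim that their fits are affected. Omitting the backward pass from the prevalence step gives a cheaper update with a global guarantee.

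## AI USE STATEMENT

An AI model produced this paper and its proofs. No numerical experiments were run.

## A RELATED WORK

Update (1) takes the conditional expectation of a complete-data estimator. It is therefore an instance of iterative conditional estimation (Pieczynski, 1992) and of the expectation–solution scheme (Elashoff & Ryan, 2004). For EM, the Jacobian at the truth is a fraction of missing information, with eigenvalues in $[0,1]$ (Dempster et al., 1977). The occupancy Jacobian pairs time spent in a regime with the number of times that regime is drawn, and it lacks this symmetry. We know of no earlier stability theorem or counterexample for it at intermediate persistence.

Yang et al. (2017) prove local convergence of Baum–Welch under mixing and regularity conditions. With known emissions, convex moment matching recovers a transition matrix globally (Kontorovich et al., 2013; Mattila et al., 2017). Those methods allow general transitions, but they use linearly independent emission laws and have no feedback. Theorem 6 is specific to the redraw kernel and needs neither restriction.

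The redraw kernel appears in Fixed Share (Herbster & Warmuth, 1998) and in Bayesian change-point models (Lai & Xing, 2011). Resetting toward an average of past filtered posteriors is due to Bousquet & Warmuth (2002), who prove online regret bounds, and $F$ is a batch version of that idea. The proof of Theorem 6 extends the mixture-weight argument of Csiszár & Tusnády (1984), using a relative-entropy identity familiar from filter stability (Clark et al., 1999).

## B THEORETICAL PROPERTIES AND PROOFS

### B.1 Regime-layer setup

**Assumption 1 (Contexts and positivity).** Given the observed past and the regime path, the law of $\xi_m$ depends only on the observed past, and not on $\pi$. Given also $\xi_m$, the action has law $e_{u_m}(\cdot\mid\xi_m)$. All emission probabilities are at least some $p_0>0$.

This assumption holds throughout. It makes all the laws $P_\pi$ equivalent and permits differentiation under expectations at positive $\pi$.

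Write $\rho(h)=\sum_u\rho(u)h(u)$, and let $\mathsf B_m\rho$ be the normalization of $u\mapsto\rho(u)e_u(a_m\mid\xi_m)$. Let $\tilde\rho_m$ be the usual backward message, multiplied by $\pi$ and normalized. The forward–backward recursions become
$$\rho_1^-=\pi,\qquad \rho_m=\mathsf B_m\rho_m^-,\qquad \rho_{m+1}^-=\alpha_m\rho_m+\varepsilon_m\pi,\tag{3}$$
$$\tilde\rho_M=\pi,\qquad \tilde\rho_m=\alpha_m\mathsf B_{m+1}\tilde\rho_{m+1}+\varepsilon_m\pi,\qquad \gamma_m\propto\rho_m\tilde\rho_m/\pi.\tag{4}$$
These identities hold with or without feedback.

**Lemma 1 (Uninformative contrasts).** *Let $\pi>0$ and let $h$ be real with $\pi(h)=0$. If the smoother under $\pi$ satisfies $\gamma_m(h)=0$ almost surely for all $m$, then $P_{\pi(1+th)}=P_\pi$ whenever $1+th\ge0$.*

*Proof.* The tower property under $P_\pi$ gives $\rho_m(h)=0$. Suppose the predictive filter under $\pi(1+th)$ is $\rho_m^-(1+th)$, as it is for $m=1$. The ratio of the two predicted probabilities of $a_m$ is then $1+t\rho_m(h)=1$. The updated filter is thus $\rho_m(1+th)$, and (3) continues the induction. All predicted action probabilities agree. □

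### B.2 Global stability for two regimes

**Theorem 2 (Contraction in log-odds).** *Let $K=2$. On every dataset, $\widehat S$ is a contraction in log-odds with factor at most $NM/(NM+1)$. If $\pi^\star>0$ is identified, the iterates of $S$ converge to $\pi^\star$ from every positive start.*

*Proof.* Identify each distribution with its first coordinate, and let dots denote derivatives in $\operatorname{logit}\pi$. We claim that the log-odds of each filter in (3)–(4) has derivative in $[0,1]$. A Bayes step only translates log-odds. A prediction step $\rho'=\alpha\rho+\varepsilon\pi$ gives, by concavity,
$$0\le\dot\rho'\le\alpha\rho(1-\rho)+\varepsilon\pi(1-\pi)\le\rho'(1-\rho').$$
This proves the claim by induction. Since $\operatorname{logit}\gamma_m=\operatorname{logit}\rho_m+\operatorname{logit}\tilde\rho_m-\operatorname{logit}\pi$, we get $|\dot\gamma_m|\le\gamma_m(1-\gamma_m)$.

Put $V=\sum_{i,m}\gamma^i_m(1-\gamma^i_m)\le NM/4$. Update (1) averages the posteriors with one extra value $1/2$, so concavity gives $\widehat S(1-\widehat S)\ge(V+1/4)/(NM+1)$. The derivative of $\operatorname{logit}\widehat S$ therefore has modulus at most $V/(V+1/4)\le NM/(NM+1)$.

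For $S$, the same argument bounds the modulus by one. The bound is strict unless all $\gamma_m$ equal one constant almost surely. Taking expectations under $P_\pi$ shows that this constant would be $\pi$. Lemma 1 would then make all prevalence vectors give the same law, contradicting identification. Hence $S$ is a contraction on every compact log-odds interval centered at $\pi^\star$. □

### B.3 Local stability without feedback

Let $\pi^\star>0$. Let $\mathcal H$ be the space of complex functions with $\pi^\star(h)=0$, with inner product $\langle h',h\rangle=\pi^\star(\overline{h'}h)$. Fix a unit vector $h\in\mathcal H$. Write $\partial$ for the derivative at $\pi^\star$ in the direction $\pi^\star h$, extended complex-linearly. Covariances conjugate their first argument.

**Lemma 3 (Joint variance bound).** *Let $\rho$ be any forward filter in (3), and let $s=\partial\log\rho$. For all $x,y\in\mathbb C$,*
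$$\mathbb E\operatorname{Var}_\rho\{xs+y(s-h)\}\le|x|^2+|y|^2.\tag{5}$$
*Without feedback, the same holds for each $\tilde\rho_m$.*

*Proof.* Put $\phi=xs+y(s-h)$. Initially $s=h$, and the variance is $|x|^2$.

A Bayes step changes $\phi$ by a quantity independent of $u$ and conditions the regime on more data. By the law of total variance, it cannot increase the left side of (5).

For a prediction step $\rho'=\alpha\rho+\varepsilon\pi$, differentiation gives $\rho's'=\alpha\rho s+\varepsilon\pi^\star h$. Hence $\rho'(s'-h)=\alpha\rho(s-h)$ and
$$\rho'\phi'=\alpha\rho\phi+\varepsilon\pi^\star xh.$$
With the data fixed, draw a pair $(u,Z)$ as follows. With probability $\alpha$, take $u\sim\rho$ and $Z=\phi(u)$. Otherwise take $u\sim\pi^\star$ and $Z=xh(u)$. Then $u\sim\rho'$, and $\phi'(u)$ is the conditional mean of $Z$ given $u$. Therefore
$$\operatorname{Var}_{\rho'}\phi'\le\operatorname{Var}Z=\alpha\operatorname{Var}_\rho\phi+\varepsilon|x|^2+\alpha\varepsilon|\rho(\phi)|^2.$$
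Since $\rho(s)=0$, we have $\rho(\phi)=-y\rho(h)$. Also $\mathbb E|\rho(h)|^2\le\mathbb E\rho(|h|^2)=1$. Taking expectations shows that (5) is preserved.

Without feedback, condition on all contexts, which are independent of the regime path. The actions are then independent given that path, and the regime chain is reversible. Thus $\tilde\rho_m$ is the conditional law of $u_m$ given the contexts and $a_{m+1:M}$. The same induction applies to (4). □

**Theorem 4 (Local stability).** *Suppose there is no feedback and $\pi^\star>0$. Define*
$$f_m(h)=\mathbb E|\gamma_m(h)|^2,\qquad f=\min_{h\in\mathcal H,\ \|h\|=1}\frac1M\sum_mf_m(h),$$
*with smoothers evaluated at $\pi^\star$. Every eigenvalue of the Jacobian of $S$ on the simplex at $\pi^\star$ has modulus at most $\sqrt{1-f^2}$. If $\pi^\star$ is identified, then $f>0$ and all nearby starts converge geometrically to $\pi^\star$.*

*Proof.* Represent the Jacobian on $\mathcal H$ by $\partial S=\pi^\star Jh$. Let $s_m=\partial\log\rho_m$ and $\tilde s_m=\partial\log\tilde\rho_m$. By (4), $\partial\log\gamma_m$ is $s_m+\tilde s_m-h$, centered under $\gamma_m$. Hence
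$$\langle h,Jh\rangle=\frac1{2M}\sum_m\Big\{\mathbb E\operatorname{Cov}_{\gamma_m}(h,2s_m-h)+\mathbb E\operatorname{Cov}_{\gamma_m}(h,2\tilde s_m-h)\Big\}.\tag{6}$$

Fix $m$ and $s\in\{s_m,\tilde s_m\}$. Let $\Gamma$ be the $2\times2$ Gram matrix of $(h,2s-h)$ under $\mathbb E\operatorname{Cov}_{\gamma_m}$. The smoother conditions on more data than either filter, so (5) also holds with the variance taken under $\gamma_m$. Moreover,
$$xh+y(2s-h)=(x+y)s+(y-x)(s-h),$$
and $|x+y|^2+|y-x|^2=2|x|^2+2|y|^2$. It follows that $0\preceq\Gamma\preceq2I$, and so $\Gamma^2\preceq2\Gamma$. Comparing upper-left entries, with $\Gamma_{11}=1-f_m(h)$, gives
$$|\Gamma_{12}|^2\le\Gamma_{11}(2-\Gamma_{11})=1-f_m(h)^2.$$
The function $\sqrt{1-t^2}$ is concave and decreasing on $[0,1]$, so (6) yields $|\langle h,Jh\rangle|\le\sqrt{1-f^2}$. Taking $h$ to be a unit eigenvector proves the bound.

If $f=0$, the real or imaginary part of a minimizer is a nonzero contrast satisfying Lemma 1, so $\pi^\star$ is not identified. Finally, a fixed point of a smooth map whose Jacobian has spectral radius below one is geometrically attracting. □

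### B.4 Instability with feedback

**Theorem 5 (Repulsion from the truth).** *Fix $M\ge2$ and a common $\alpha_m=\alpha\in(0,1)$. There exist $b,c\in(0,1)$ such that model (2) has the following properties for every $\theta^\star\in(0,1)$.*

1. *The truth $\pi_{\theta^\star}$ is identified.*
2. *We have $S'(\theta^\star)>1$. The iterates converge to $0$ from every $\theta<\theta^\star$ and to $1$ from every $\theta>\theta^\star$.*
3. *If the initial distribution is updated separately to $\mathbb E\gamma_1$, the joint update has a real Jacobian eigenvalue greater than one at the truth.*

*Proof.* Let $I_m$ indicate inertia, and let $\gamma_m^\theta$ be its smoothed probability under $\pi_\theta$. Define
$$\Psi_m^\theta=\frac{\gamma_m^\theta-\theta}{\theta(1-\theta)},\qquad \Lambda_m(\theta,t)=\partial_t\,\mathbb E_{\pi_t}\Psi_m^\theta.$$
Redraws give every action sequence positive probability for all $\theta\in[0,1]$, even at $b=1$. The rational function $\gamma_m^\theta-\theta$ vanishes at $\theta=0,1$. Hence $\Psi_m$ and $\Lambda_m$ are smooth in all parameters for $\theta,t,b\in[0,1]$ and $|c|<1$. Since $\mathbb E_{\pi_\theta}\Psi_m^\theta=0$,
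$$\mathbb E\gamma_m^\theta-\theta=\theta(1-\theta)\int_\theta^{\theta^\star}\Lambda_m(\theta,t)\,dt.\tag{7}$$
We will make $\Lambda_1$ and $\sum_m\Lambda_m$ negative on $[0,1]^2$ by perturbing the point $(b,c)=(1,\alpha)$.

*Step 1: the base point.* Take $b=1$ and $c=\alpha+\delta$, and put $y_m=a_{m-1}a_m$ for $m\ge2$. By sign symmetry, $a_1$ is uniform and independent of $(I_{1:M},y_{2:M})$, so it can be discarded. Let $P_0$ make the $y_m$ independent with mean $\alpha$. Under $P_0$, the variables
$$\chi_m=\frac{y_m}{1+\alpha y_m}$$
are independent, with mean zero and variance $v=1/(1-\alpha^2)$.

Given the past, with $I_{m-1}=i$, the probabilities that $(I_m,y_m)$ equals $(1,y)$ and $(0,y)$ are
$$\tfrac12(\alpha i+\varepsilon\theta)(1+cy),\qquad \tfrac12\{\alpha(1-i)(1+y)+\varepsilon(1-\theta)\}.$$
Dividing by $(1+\alpha y)/2$ and writing $j=i-\theta$ gives the densities
$$(\theta+\alpha j)(1+\delta\chi_m),\qquad 1-\theta-\alpha j-\alpha\varepsilon j\chi_m.\tag{8}$$
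Let $L_m$ be the density of $y_{2:m}$ relative to $P_0$, and let $X_m$ be $L_m$ times the filtered mean of $I_m-\theta$. At $\delta=0$, (8) gives
$$L_m=L_{m-1}-\alpha\varepsilon\chi_mX_{m-1},\qquad X_m=\alpha(1+\varepsilon\theta\chi_m)X_{m-1}.$$
Starting from $(L_1,X_1)=(1,0)$, we get $L_m=1$ and $X_m=0$. So at the base point the law is $P_0$ for every $\theta$, and the filtered probability of inertia stays at $\theta$.

The smoother does move. Restarting the recursion at time $m$ from $(1,1-\theta)$ gives the density of the future given $I_m=1$. Multiplying that density by $\theta$ yields
$$\gamma_m^\theta=\theta-\varepsilon\theta(1-\theta)W_m^\theta,\qquad W_m^\theta=\sum_{l>m}\alpha^{l-m}\chi_l\prod_{m<k<l}(1+\varepsilon\theta\chi_k).\tag{9}$$
Thus $\Psi_m^\theta=-\varepsilon W_m^\theta$. Grouping the monomials of $W_m^\theta$ by their smallest index also gives
$$W_m^\theta=\sum_{i>m}\alpha^{i-m}\chi_i\,(1+\varepsilon\theta W_i^\theta).\tag{10}$$

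*Step 2: the first-order perturbation.* Let $L^t$ denote $L_M$ under $\pi_t$. By (8), $\delta$ enters the weight of a hidden path only through $\prod_{i\ge2}(1+\delta\chi_i)^{I_i}$. Hence, at $\delta=0$,
$$\partial_\delta L^t=\sum_{i\ge2}\chi_i\gamma_i^t.$$
Because $\partial_tL^t=0$ at $\delta=0$, at that point we have
$$\Lambda_m=0,\qquad \partial_\delta\Lambda_m=-\varepsilon\,\partial_t\mathbb E_0[W_m^\theta\,\partial_\delta L^t].$$
Both $W_i^\theta$ and $\gamma_i^t$ depend only on the $\chi_k$ with $k>i$. Terms with different smallest indices are therefore orthogonal, and (9)–(10) give
$$\mathbb E_0[W_m^\theta\,\partial_\delta L^t]=v\sum_{i>m}\alpha^{i-m}\{t-(1-t)H_i(t)\}.\tag{11}$$
Here $H_i(t)=\varepsilon^2\theta t\,\mathbb E_0[W_i^\theta W_i^t]$. With $z=\varepsilon^2v$, orthogonality of the summands in (9) gives
$$H_i(t)=\sum_{l=1}^{M-i}\alpha^{2l}z\theta t\,(1+z\theta t)^{l-1}.$$
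This polynomial in $t$ has nonnegative coefficients. They are bounded by those of the infinite sum at $\theta=1$, which is
$$\frac{qt}{1-qt},\qquad q=\frac{\alpha^2z}{1-\alpha^2}=\frac{\alpha^2}{(1+\alpha)^2}<\frac14.$$
So $0\le H_i'\le q/(1-q)^2<4/9$ on $[0,1]$. Each brace in (11) then has derivative $1+H_i-(1-t)H_i'>5/9$. It follows that $\partial_\delta\Lambda_m<0$ on $[0,1]^2$ for $m<M$, while $\partial_\delta\Lambda_M=0$.

By compactness, $\Lambda_1$ and $\sum_m\Lambda_m$ are negative on the whole square for small $\delta>0$. Fix such a $\delta$, and then take $b<1$ close enough to one to preserve both signs.

*Step 3: claims 1 and 2.* Under any $\pi$, the mean of $a_1$ is $b(\pi_+-\pi_-)$. So any $\pi$ with the true law is of the form $\pi_\theta$. The mean of $a_1a_2$ is then $\theta c+(1-\theta)\alpha b^2$, which determines $\theta$ because $c>\alpha b^2$.

By (7), $S(\theta)-\theta$ equals $\theta(1-\theta)(\theta-\theta^\star)$ times a positive continuous function. Hence $S'(\theta^\star)>1$. The iterates move monotonically away from $\theta^\star$ and converge to one of the remaining fixed points, $0$ or $1$.

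*Step 4: claim 3.* Let the initial distribution be $\pi_\nu$. The joint update preserves this symmetric family. Let $J$ be its Jacobian in $(\nu,\theta)$ at $(\theta^\star,\theta^\star)$. The row sums of $J$ are derivatives along $\nu=\theta$, so (7) gives
$$J_{11}+J_{12}>1,\qquad J_{21}+J_{22}>1.$$
Bayes' rule gives $\partial_\nu\gamma_m=\operatorname{Cov}(I_1,I_m\mid a_{1:M})/\{\nu(1-\nu)\}$. By the law of total covariance, $J_{11}\le1$ and
$$J_{21}=\frac1M\sum_m\big\{\alpha^{m-1}-\theta^\star(1-\theta^\star)\mathbb E[\Psi_1\Psi_m]\big\}.$$
At the base point, (10) gives $\mathbb E[\Psi_1\Psi_m]=\alpha^{m-1}\mathbb E\Psi_m^2$. Also $\theta^\star(1-\theta^\star)\mathbb E\Psi_m^2=\operatorname{Var}\gamma_m/\operatorname{Var}I_m\le1$, and $\Psi_M=0$. Thus $J_{21}\ge\alpha^{M-1}/M$ there, uniformly in $\theta^\star$. We may therefore take the perturbation in Step 2 small enough that $J_{21}>0$. Then
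$$\det(I-J)=(1-J_{11})(1-J_{22})-J_{12}J_{21}\le(1-J_{11}-J_{12})J_{21}<0,$$
so $J$ has a real eigenvalue above one. □

### B.5 Global convergence of the filtered update

Here $\pi^\star$ may have zero entries. We also allow the data law $P^\star$ to use emissions $e_u^\star$ with $\mathrm{KL}(e_u^\star\|e_u)\le\kappa$ at every context. This covers fitting prevalences over a list of candidate costs that contains a separate approximation to each true regime. Put $\mathcal R(\pi)=M^{-1}\mathrm{KL}(P^\star\|P_\pi)$.

**Theorem 6 (Global recovery).** *For any $K$, any feedback, and every $\pi>0$,*
$$\mathrm{KL}(\pi^\star\|F(\pi))\le\mathrm{KL}(\pi^\star\|\pi)-\mathcal R(\pi)+M\kappa.\tag{12}$$

1. *If $\kappa=0$, the iterates of $F$ from any positive start converge to some $\pi^\infty$ with $P_{\pi^\infty}=P^\star$.*
2. *Start from the uniform $\pi^{(0)}$. At step $j$, filter $B$ fresh independent trajectories under $\pi^{(j)}$ and set*
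$$\pi^{(j+1)}_u=\frac{1+M^{-1}\sum_{i,m}\rho_m^i(u)}{B+K}.$$
*Then, for every $k\ge1$,*
$$\frac1k\sum_{j<k}\mathbb E\,\mathcal R(\pi^{(j)})\le\frac{\log K}{k}+\frac KB+M\kappa.$$

*Proof.* Let $D=\mathrm{KL}(\pi^\star\|\pi)$. Let $D_m^-$ and $D_m$ be the expected divergences of the true filter from the candidate filter, before and after action $m$. Let $r_m\ge0$ be the expected divergence between their predicted action laws. Contexts have the same conditional law in both models, so $\sum_mr_m=M\mathcal R(\pi)$.

Apply the KL chain rule to $(u_m,a_m)$ in both orders, and apply joint convexity to the prediction step in (3). This gives
$$D_m+r_m\le D_m^-+\kappa,\qquad D_{m+1}^-\le\alpha_mD_m+\varepsilon_mD.$$
Since $D_1^-=D$, induction yields $D_m\le D-r_m+m\kappa$. Each true filter has mean $\pi^\star$. Joint convexity therefore gives $\mathrm{KL}(\pi^\star\|F(\pi))\le M^{-1}\sum_mD_m$, which proves (12).

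For claim 1, the iterates $\pi^{(j)}$ stay positive, and (12) makes $\mathcal R(\pi^{(j)})$ summable. By continuity, any subsequential limit $\pi^\infty$ has law $P^\star$. The map $F$ depends on the truth only through this law, so (12) also holds with $\pi^\infty$ in place of $\pi^\star$. Thus $\mathrm{KL}(\pi^\infty\|\pi^{(j)})$ is nonincreasing. It tends to zero along a subsequence, hence along the whole sequence.

For claim 2, condition on $\pi^{(j)}$. The quantity $Z=M^{-1}\sum_{i,m}\rho_m^i(u)$ is a sum of $B$ independent variables in $[0,1]$, each with mean $p=F(\pi^{(j)})_u$. By convexity of $x\mapsto t^x$,
$$\mathbb E\frac1{1+Z}=\int_0^1\mathbb E\,t^Z\,dt\le\int_0^1(1-p+pt)^Bdt\le\frac1{(B+1)p}.$$
Jensen's inequality gives $\mathbb E\log(p/\pi_u^{(j+1)})\le\log\frac{B+K}{B+1}\le K/B$. Average over $u\sim\pi^\star$, add (12), and telescope from $\mathrm{KL}(\pi^\star\|\pi^{(0)})\le\log K$. □

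With $\kappa=0$, balancing $k$ and $B$ subject to $kB\le N$ gives the rate in Section 3.2 for a uniformly chosen iterate.

### B.6 Why exact EM is not a global remedy

The exact EM step sets $\pi_u$ proportional to the expected posterior number of draws of regime $u$, counting the initial draw.

**Proposition 7 (A population trap).** *There is a correctly specified model with feedback, positive emissions, and $\pi^\star>0$ whose population log-likelihood $\mathcal L(\pi)$ has a suboptimal local maximum on the simplex. From an open set of positive starts, exact EM keeps $\mathcal L$ bounded away from its global maximum.*

*Proof.* We first allow zero probabilities. Take regimes $A_1,\dots,A_k,B_1,\dots,B_k$, with $\alpha=0.9$ and decisions numbered $0,\dots,T$, where $T=200$. The emissions are as follows.

- At decision $0$, regimes $A_i$ and $B_i$ report the label $i$ together with *go* or *stop*. The probability of *go* is $a=1/4$ for $A_i$ and $b=1/16$ for $B_i$.
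- While every earlier action was *go*, let $i$ be the reported label. Regime $A_i$ plays *go*, and every other $A_j$ plays *stop*. Regime $B_i$ plays *stop* with probability $r=0.08$ and *go* otherwise. Every other $B_j$ plays *alarm*.
- After a *stop* or an *alarm*, all regimes play *stop*.

Let $\pi^A$ and $\pi^B$ be uniform on the two families, and let $\pi^A$ be the truth. A true record contains no alarm. It is determined by its label $i$ and first stop time $t\in\{0,\dots,T,\infty\}$.

On the face spanned by the $B$ regimes, this record has probability $c_t\,\pi_{B_i}(\alpha+\varepsilon\pi_{B_i})^{\min(t,T)}$ with $c_t>0$. So at $\pi^B$ the Hessian of $\mathcal L$ along the face is negative definite. The gradient along the face vanishes by symmetry.

Under $\theta\pi^A+(1-\theta)\pi^B$, let $p_t(\theta)$ be the probability of first stop time $t$ with no alarm. It is shared equally among labels and is a polynomial in $\theta$ and $1/k$. In the limit $k\to\infty$, a redraw never reproduces the label, so for $1\le t\le T$,
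$$p_0=1-a\theta-b(1-\theta),\qquad p_\infty=\alpha^T\{a\theta+b(1-\theta)(1-r)^T\},$$
$$p_t=\alpha^{t-1}\varepsilon\theta\{a\theta+b(1-\theta)(1-r)^{t-1}\}+\alpha^tb(1-\theta)(1-r)^{t-1}r.$$
The derivative of $\mathcal L$ at $\theta=0$ therefore tends to
$$\sum_tp_t(1)\frac{p_t'(0)}{p_t(0)}=\frac{(1-a)^2}{1-b}+\frac{a(1-\alpha^T)\varepsilon}{\alpha r}+\frac{a^2}{b}\Big(\frac{\alpha}{1-r}\Big)^T-1,$$
which is less than $0.6+0.35+0.02-1<0$. Fix a large $k$. By symmetry, the derivative from $\pi^B$ toward every vertex $A_i$ is negative. Hence $\pi^B$ is a strict local maximum. It is suboptimal because $P_{\pi^B}\ne P_{\pi^A}$.

Now mix the truth and every emission law with weight $\eta$ on the uniform distribution. The emissions become positive, and they have softmax form under a dictionary of history–action indicators. Each newly possible record has true probability $O(\eta)$ and candidate probability at least $(\eta/|\mathcal A|)^{T+1}$. Thus, as $\eta\to0$, the perturbed log-likelihood converges uniformly on a small closed neighborhood $U$ of $\pi^B$, and its value at the truth also converges. For small $\eta$, its maximizers over $U$ are suboptimal and lie in the interior of $U$ relative to the simplex.

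The EM map is continuous and never decreases $\mathcal L$. It fixes these maximizers, by their first-order conditions. For small $s>0$ it therefore maps $\{\pi\in U:\mathcal L(\pi)>\max_U\mathcal L-s\}$ into $U$, and hence into itself. This set contains an open set of positive starts. □

## C LIMITATIONS

The results concern the prevalence step with costs and $\tau$ fixed and a stationary true chain. They do not cover simultaneous cost updates, and the positive results tie the initial distribution to $\pi$. Theorems 4 and 5 are population statements. Theorem 4 is local, and we do not know whether $S$ converges globally without feedback when $K\ge3$. For $M>2$, Theorem 5 places the unstable costs near a point where inertia and persistent preference are indistinguishable, and it does not measure the size of the unstable region. We make no efficiency claim for the filtered estimator.
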